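\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand\norm[1]{\left\| #1\right\|}

\numberwithin{equation}{section}
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]

\begin{document}

\title[Null controllability of the structurally damped wave equation]
{Null Controllability of the Structurally Damped Wave Equation with
Polynomial Nonlinearity: the Critical Damping and the Effect of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

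\begin{abstract}
We study the wave equation on a smooth bounded domain with the damping
$\eta(-\Delta)^{\theta}\log^{-p}(e+\sqrt{-\Delta})\,w_t$, where $0<\theta\le1$ and $p\ge0$.
The nonlinearity is a polynomial that vanishes to second order at the origin and maps $H^1_0$
into $L^2$. The control acts on a fixed non-dense open set from which the undamped linear wave
equation is exactly controllable in time $T_0$. We prove that local null controllability, with
cost proportional to the data, holds if and only if $\theta<1/2$, or $\theta=1/2$ and $p>1$.
In this range every time $T>T_0$ suffices, and for a defocusing nonlinearity every state of
finite energy can be brought to rest in large time. If the boundary is analytic, it is necessary
that every transversally reflected ray longer than the control time meet the closure of the
control set. Finally, in the same range, a delay term $a\,w(t-r)$ destroys the null
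controllability of the linear equation for every $a\neq0$ and $r>0$.
\end{abstract}

\maketitle

\section{Introduction}

Internal friction makes the fast vibrations of an elastic body die out sooner than the slow ones.
Following G. Chen and D.L. Russell \cite{CR}, this is modelled by a damping that is a function of
the elastic operator. Such a term stabilizes the system, but it also smooths the signals sent by
an actuator, and this works against exact control.

C. Guevara and H. Leiva \cite{GL} considered the wave equation with damping
$\eta(-\Delta)^{1/2}w_t$, a delayed nonlinearity, memory and impulses. They proved approximate
controllability from any open set, and they stated the conjecture that perturbations of this kind
do not alter controllability. Their controls may become unbounded as the error tends to zero.
This leaves two questions. Can a structurally damped nonlinear wave be stopped exactly by a
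localized force? If so, does that property survive a delay?

Let $\Omega\subset\R^N$ $(N\ge1)$ be a bounded domain with smooth boundary, and let
$\omega\subset\Omega$ be open and nonempty. We consider
\begin{equation}\label{eq:wave}
\begin{cases}
w_{tt}+2b(\sqrt{-\Delta})\,w_t-\Delta w+f(w)=1_\omega u&\text{in }(0,T)\times\Omega,\\
w=0&\text{on }(0,T)\times\partial\Omega,\\
(w,w_t)(0)=z_0=(w_0,w_1),
\end{cases}
\end{equation}
in the energy space $\Z=H^1_0(\Omega)\times L^2(\Omega)$. Functions of the Dirichlet Laplacian
are defined spectrally. The damping is
\begin{equation}\label{eq:b}
2b(\mu)=\eta\,\mu^{2\theta}\log^{-p}(e+\mu),\qquad \eta>0,\quad 0<\theta\le1,\quad p\ge0,
\end{equation}
and $f$ is either zero or a real polynomial with
\begin{equation}\label{eq:f}
f(0)=f'(0)=0,\qquad (N-2)\deg f\le N.
\end{equation}
Thus any degree is allowed for $N\le2$, and $f(w)=w^3$ is allowed for $N=3$. After a rescaling of
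time, the linear part of the equation in \cite{GL} is the case $\theta=1/2$, $p=0$.

\begin{definition}
{\rm(}{\sf Null Controllability}{\rm)} System \eqref{eq:wave} is locally null controllable in
time $T$ if there are $\delta,C>0$ such that, whenever $\norm{z_0}_\Z\le\delta$, some
$u\in L^2((0,T)\times\omega)$ with $\norm{u}_{L^2}\le C\norm{z_0}_\Z$ gives $w(T)=w_t(T)=0$.
\end{definition}

For $f=0$ this is the usual null controllability of all of $\Z$, by scaling and the closed graph
theorem. Our results involve a condition on the geometry,
\begin{equation}\label{eq:W}\tag{W}
w_{tt}-\Delta w=1_\omega u\ \text{ is exactly controllable in $\Z$ in time $T_0$ by $L^2$ controls,}
\end{equation}
and a condition of Paley--Wiener type on the damping,
\begin{equation}\label{eq:PW}\tag{PW}
\int_1^\infty \frac{b(\mu)}{\mu^2}\,d\mu<\infty .
\end{equation}
By the theorem of C. Bardos, G. Lebeau and J. Rauch \cite{BLR}, \eqref{eq:W} follows from the
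geometric control condition. For \eqref{eq:b}, condition \eqref{eq:PW} means that $\theta<1/2$,
or that $\theta=1/2$ and $p>1$.

A \emph{regular ray} is a billiard trajectory in $\overline\Omega$ with finitely many reflections
(possibly none), all of them transversal and at points near which $\partial\Omega$ is real analytic.

\begin{teo}\label{main}
Let $b$ and $f$ be as above.
\begin{enumerate}
\item[(i)] If \eqref{eq:PW} and \eqref{eq:W} hold, then \eqref{eq:wave} is locally null
controllable in every time $T>T_0$. If in addition $sf(s)\ge0$ on $\R$, then every $z_0\in\Z$ can
be steered to zero, in a time that depends only on a bound for $\norm{z_0}_\Z$.
\item[(ii)] If \eqref{eq:PW} fails and $\omega$ is not dense in $\Omega$, then \eqref{eq:wave} is
not locally null controllable in any time.
\item[(iii)] If \eqref{eq:PW} holds and \eqref{eq:wave} is locally null controllable in time $T$,
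then every regular ray of length greater than $T$ meets $\overline\omega$.
\end{enumerate}
\end{teo}

So the square-root damping of \cite{GL} misses null controllability by a logarithmic factor. In
the controllable range, the robustness conjecture is false for null controllability.

\begin{teo}\label{delay}
Let $b$ be given by \eqref{eq:b} and satisfy \eqref{eq:PW}, and suppose that $\omega$ is not dense
in $\Omega$. For every real $a\ne0$ and all $r,T>0$ there is a history
$(w,w_t)|_{[-r,0]}\in C([-r,0];\Z)$ such that the solution of
\begin{equation}\label{eq:delay}
w_{tt}+2b(\sqrt{-\Delta})\,w_t-\Delta w=a\,w(t-r)+1_\omega u,\qquad w|_{\partial\Omega}=0,
\end{equation}
satisfies $w(T)\ne0$ for every $u\in L^2((0,T)\times\omega)$.
\end{teo}

Null controllability under structural damping was proved by I. Lasiecka and R. Triggiani
\cite{LT} for controls acting everywhere. L. Miller \cite{Mi} treated localized controls for
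plates; see S. Avdonin and J. Edward \cite{AE} for recent work on boundary controls. Miller's
argument needs the dissipation at frequency $\mu$ to beat the factor $e^{C\mu}$ in the spectral
inequality. For \eqref{eq:wave} it never does, because the product of the two characteristic
roots is $\mu^2$.

The closest positive result that we know is due to I.F. Bugariu and S. Micu \cite{BM}. They used
biorthogonal sequences for a linear one-dimensional model with a scalar control and
$\theta\neq1/2$. (Their model has an additional elastic term, which changes its nature for
$\theta>1/2$.) On the negative side, the obstruction for $\theta=1$, $p=0$ is known from L. Rosier
and P. Rouchon \cite{RR} and from F.W. Chaves-Silva, L. Rosier and E. Zuazua \cite{CRZ}. For
fractional heat equations of order at most one on model geometries, see A. Koenig \cite{Ko} and
A. Hartmann and A. Koenig \cite{HK}. Theorem \ref{delay} is in the spirit of the result of
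S. Guerrero and O.Yu. Imanuvilov \cite{GI} for the heat equation with memory. We know of no
earlier null controllability theorem for \eqref{eq:wave} from a fixed non-dense region when
$N\ge2$ or $f\ne0$.

The proof of (i) has two main steps. First, we move the undamped controls, one frequency band at
a time, onto the curve that carries the damped spectrum. Second, we observe that the region to
the left of this curve is essentially closed under addition, because $b$ is concave. This gives a
class of functions of time that contains the controlled trajectories and is stable under
products, with no need for high regularity in space. For (ii), we show that the damped wave, seen
away from its initial support, extends quasi-analytically to negative times.

Section \ref{sec:form} sets up the problem. Sections \ref{sec:lin} and \ref{sec:semi} prove the
positive results, for the linear and the semilinear system respectively. Section \ref{sec:neg}
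proves the three obstructions.

\section{Formulation of the Problem}\label{sec:form}

Let $\X=L^2(\Omega)$, and view $\U=L^2(\omega)$ as a subspace of $\X$. In linear arguments
functions are complex valued; real controls are recovered by taking real parts. We write
$(g,h)=\int_\Omega gh$, and $x_-=\max(-x,0)$. Let $A=-\Delta$ with domain $H^2\cap H^1_0$, and let
$L=A^{1/2}$. Denote by $0<\mu_1<\mu_2<\cdots$ the distinct eigenvalues of $L$ and by $E_j$ the
corresponding orthogonal projections. Put
$$
\Z_s=D(L^{1+s})\times D(L^s),\qquad \Po=\partial_t^2+2b(L)\partial_t+A ,
$$
so that $\Z_0=\Z$. The equation $\Po w=0$ defines, mode by mode, a contraction semigroup on each
$\Z_s$. By \eqref{eq:f} and the Sobolev inequality, the product of $k\le\deg f$ functions is a
bounded $k$-linear map from $D(L)^k$ to $\X$. Hence \eqref{eq:wave} is locally well posed in $\Z$.

We write $\widehat G(\lambda)=\int_0^\infty e^{-\lambda t}G(t)\,dt$ and
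$P_j(\lambda)=\lambda^2+2b(\mu_j)\lambda+\mu_j^2$. If $\Po w=G$ with initial state $z_0$ and $G$
supported in $[0,T]$, then
\begin{equation}\label{eq:laplace}
P_j(\lambda)E_j\widehat w(\lambda)
=E_j\big[\widehat G(\lambda)+(\lambda+2b(\mu_j))w_0+w_1\big].
\end{equation}
For $t\ge T$, $E_jw(t)$ is the sum of the residues of $e^{\lambda t}E_j\widehat w(\lambda)$.
Therefore \emph{the $j$-th mode is at rest at time $T$ if and only if the right-hand side of
\eqref{eq:laplace} vanishes at the roots of $P_j$, counted with multiplicity.}

\begin{prop}\label{linearize}
If \eqref{eq:wave} is locally null controllable in time $T$, then so is the system with $f=0$.
\end{prop}

\begin{proof}
Fix $z_0\in\Z$, and let $u_\epsilon$ steer $\epsilon z_0$ to zero with
$\norm{u_\epsilon}\le C\epsilon\norm{z_0}$. The solution is $O(\epsilon)$ in $C([0,T];\Z)$. It
therefore differs by $O(\epsilon^2)$ from the linear solution with the same data and control. Any
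weak limit point of $u_\epsilon/\epsilon$ steers $z_0$ to zero in the linear system.
\end{proof}

\section{Controllability of the Linear System}\label{sec:lin}

In this section we assume \eqref{eq:W} and fix $T>T_0$. We allow any continuous $b\ge0$ on
$[0,\infty)$ such that
\begin{equation}\label{eq:B}
b\text{ satisfies \eqref{eq:PW} and is $C^1$, nondecreasing and concave for large }\mu .
\end{equation}
This includes \eqref{eq:b} whenever \eqref{eq:PW} holds. Condition \eqref{eq:B} forces
$b'(\mu)\to0$. For real $\xi$ with $|\xi|$ large, set
$$
\Lambda(\xi)=-b(|\xi|)+i\xi\sqrt{1-b(|\xi|)^2/\xi^2}.
$$
Then $|\Lambda(\xi)|=|\xi|$, and $\Lambda'(\xi)\to i$ as $|\xi|\to\infty$. Hence, if $M_0$ is
large and $|\xi|,|\xi'|\ge M_0$,
\begin{equation}\label{eq:bilip}
\tfrac12|\xi-\xi'|\le|\im(\Lambda(\xi)-\Lambda(\xi'))|
\le|\Lambda(\xi)-\Lambda(\xi')|\le2|\xi-\xi'|.
\end{equation}
For $n=\pm j$ put $\xi_n=\pm\mu_j$ and $E_n=E_j$. When $\mu_j\ge M_0$, the roots of $P_j$ are
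$\lambda_{\pm j}=\Lambda(\xi_{\pm j})$.

Enlarging $M_0$, we may assume that $\beta(s)=c_0+b(s+M_0)$ is concave, nondecreasing and
$\frac14$-Lipschitz on $[0,\infty)$. Here $c_0>0$ is chosen so large that
$$
D=\{\lambda\in\mathbb C:\ \re\lambda\ge-\beta(|\lambda|)\}
$$
contains the closed discs of radius $3$ about all points $\Lambda(\xi)$, $|\xi|\ge M_0$. The
function $\beta-b$ is bounded. Concavity and monotonicity give
\begin{equation}\label{eq:sub}
\beta(|\lambda|)\le\beta(|\zeta|)+\beta(|\lambda-\zeta|),\qquad\lambda,\zeta\in\mathbb C .
\end{equation}

\begin{definition}
Let $V$ be a Hilbert space and $s\ge0$. The space $\Hs^s(V)$ consists of the $G\in L^2(\R;V)$
supported in $[0,T]$ for which
$$
\norm{G}_{\Hs^s}^2=\int_\R\ \sup_{\lambda\in D,\ \im\lambda=\tau}
(1+|\lambda|)^{2s}\|\widehat G(\lambda)\|_V^2\,d\tau<\infty .
$$
We write $\Hs=\Hs^0$. The space $\W(V)$ consists of the functions
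$F(t)=-\int_t^\infty G$, $t\ge0$, with $G\in\Hs(V)$. Its norm is $\norm F_\W=\norm{G}_\Hs$, and we
write $F'=G$.
\end{definition}

By Plancherel's theorem $\Hs$ embeds in $L^2$. Fatou's lemma then shows that these spaces are
complete. Differentiation maps $\Hs^{s+1}$ into $\Hs^s$, and $\Hs^1\subset\W$. Complex conjugation
preserves the norms.

The first lemma is a classical construction of Ingham \cite{In}.

\begin{lemma}\label{ingham}
For each $\epsilon>0$ there is a probability density $\chi$ supported in $[0,\epsilon]$ such that,
for every $K>0$,
$$
|\widehat\chi(\lambda)|\le C_K\exp\big(\epsilon(\re\lambda)_--K\beta(|\lambda|)-K|\lambda|^{1/2}\big),
\qquad\lambda\in\mathbb C .
$$
\end{lemma}

\begin{proof}
Let $\gamma(s)=\beta(s)+s^{1/2}$. By \eqref{eq:PW}, $\sum_k2^{-k}\gamma(2^k)<\infty$. Choose
integers $n_k$ with $n_k/\gamma(2^k)\to\infty$ and $\sum n_k2^{-k}<\infty$. Put $a_k=2e\,2^{-k}$,
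and take $k_0$ with $\sum_{k\ge k_0}n_ka_k<\epsilon$. Let $\chi$ be the convolution, over all
$k\ge k_0$, of $n_k$ copies of the uniform distribution on $[0,a_k]$. The transform of one copy
is bounded by $e^{a_k(\re\lambda)_-}\min\{1,2/(a_k|\lambda|)\}$. Thus
$|\widehat\chi(\lambda)|\le e^{\epsilon(\re\lambda)_--n_k}$ for $2^k\le|\lambda|<2^{k+1}$,
$k\ge k_0$. On this annulus $\gamma(|\lambda|)\le2\gamma(2^k)$, and the estimate follows.
\end{proof}

The next lemma uses orthogonality in place of a spectral gap.

\begin{lemma}\label{sample}
{\rm(a)} Let $H$ be $\X$-valued and holomorphic near a closed disc of radius $\rho+1$, with
$\norm H\le1$ there. If finitely many points $z_j,z_j'$ lie in the concentric disc of radius
$\rho$, then
$$
\sum_j\norm{E_jH(z_j)}^2\le C_\rho,\qquad
\sum_j\norm{E_j(H(z_j)-H(z'_j))}^2\le C_\rho\max_j|z_j-z_j'|^2 .
$$
{\rm(b)} For $G\in\Hs(\X)$ and $|\xi_n|\ge M_0$, let
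$g_n=\sup_{|\lambda-\lambda_n|\le1}\|E_n\widehat G(\lambda)\|$. Then
$\sum_n g_n^2\le C\norm G_\Hs^2$.
\end{lemma}

\begin{proof}
For (a), apply Cauchy's formula on the outer circle, the Cauchy--Schwarz inequality, and
$\sum_j\norm{E_jH}^2=\norm H^2$. For (b), the mean value inequality bounds $\pi g_n^2$ by the area
integral of $\|E_n\widehat G\|^2$ over $|\lambda-\lambda_n|\le2$. So $\sum g_n^2$ is at most the
integral of $\|\widehat G\|^2$ over the union of these discs. This union lies in $D$, and by
\eqref{eq:bilip} its horizontal sections have bounded length.
\end{proof}

We now solve the moment problem at high frequencies. Bands of bounded width are familiar from
the wave packet criterion for conservative systems \cite{RTTT}.

\begin{lemma}\label{moment}
There is an integer $M\ge M_0$ with the following property. Let $s\ge0$, and let
$d_n\in E_n\X$ be given for $|\xi_n|\ge M$, with $\sum|\xi_n|^{2s}\norm{d_n}^2<\infty$. Then there
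is $v\in\Hs^s(\U)$, depending linearly on $d$, such that
$$
E_n\widehat v(\lambda_n)=d_n\quad(|\xi_n|\ge M),\qquad
\norm v_{\Hs^s}^2\le C_s\sum|\xi_n|^{2s}\norm{d_n}^2 .
$$
\end{lemma}

\begin{proof}
Take $\chi$ from Lemma \ref{ingham} with $\epsilon<\min\{1,T-T_0\}$. Then
$|\widehat\chi(i\sigma)|\ge\cos1$ for $-1\le\sigma\le1$. For an integer $m$ with $|m|\ge M_0$, let
$I_m$ be the set of $n$ with the sign of $m$ and $|m|\le|\xi_n|<|m|+1$. Let
$Y_m=\bigoplus_{n\in I_m}E_n\X$.

\emph{Step 1: one band.} For the undamped equation with zero data and control $g$, we have
$(w_t\pm iLw)(T_0)=\int_0^{T_0}e^{\pm i(T_0-t)L}g(t)\,dt$. So \eqref{eq:W} says that the map
$g\mapsto(E_n\widehat g(i\xi_n))_{n\neq0}$, from $L^2(0,T_0;\U)$ to $\X\times\X$, has a bounded
right inverse. Given $d\in Y_m$, we obtain $g$, linear in $d$, with $\norm g\le C\norm d$ and
\begin{equation}\label{eq:undamped}
\widehat\chi(i\xi_n-im)\,E_n\widehat g(i\xi_n)=
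\begin{cases}d_n,&n\in I_m,\\0,&n\notin I_m.\end{cases}
\end{equation}
Define $S_md=e^{\Lambda(m)t}\,\big(\chi*(e^{-im\,\cdot}g)\big)$. It is supported in $[0,T]$, and
$$
\widehat{S_md}(\lambda)=H(\lambda-\Lambda(m)),\qquad H(z)=\widehat\chi(z)\,\widehat g(z+im).
$$
Let $\lambda\in D$ and $z=\lambda-\Lambda(m)$. Since $|\Lambda(m)|=|m|$, inequality
\eqref{eq:sub} gives
$$
\re z\ge-\beta(|\lambda|)+\beta(|m|)-C\ge-\beta(|z|)-C .
$$
Also $\|\widehat g(z+im)\|\le Ce^{T_0(\re z)_-}\norm d$. By Lemma \ref{ingham}, for every $K$,
\begin{equation}\label{eq:decay}
\|\widehat{S_md}(\lambda)\|\le C_K\,e^{-K|\lambda-\Lambda(m)|^{1/2}}\norm d,\qquad\lambda\in D,
\end{equation}
with $C_K$ independent of $m$. The numbers $\im\Lambda(m)$ are $\frac12$-separated, and
$1+|\lambda|\le(1+|m|)(1+|z|)$. Hence \eqref{eq:decay} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:schur}
\Big\|\sum_mS_md^{(m)}\Big\|_{\Hs^s}^2\le C_s\sum_m|m|^{2s}\|d^{(m)}\|^2,\qquad d^{(m)}\in Y_m .
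\end{equation}

\emph{Step 2: the error.} Define $B_{lm}:Y_m\to Y_l$ by
$$
B_{lm}d=\big(E_n\widehat{S_md}(\lambda_n)\big)_{n\in I_l}-\delta_{lm}d .
$$
Apply Lemma \ref{sample}(a) on the disc of radius $3$ about $\Lambda(l)$. With \eqref{eq:bilip}
and \eqref{eq:decay}, it gives
\begin{equation}\label{eq:offdiag}
\norm{B_{lm}}\le Ce^{-2|l-m|^{1/2}} .
\end{equation}
By \eqref{eq:undamped}, the $n$-th component of $B_{lm}d$ also equals
$$
E_n\big[H(\Lambda(\xi_n)-\Lambda(m))-H(i\xi_n-im)\big].
$$
Fix $k=l-m$ and let $|m|\to\infty$. Both arguments of $H$ stay in a fixed disc. Their difference
tends to zero uniformly in $n\in I_l$, because $\Lambda'\to i$. On any fixed disc,
$\norm H\le C\norm d$ uniformly in $m$. By Lemma \ref{sample}(a), $\norm{B_{m+k,m}}\to0$.

\emph{Step 3: inversion.} Restrict $B$ to the indices $|l|,|m|\ge M$. By Step 2 and dominated
convergence, for $M$ large,
$$
\norm B_*:=\sum_{k\in\mathbb Z}e^{|k|^{1/2}}\sup_m\norm{B_{m+k,m}}\le\tfrac12 .
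$$
This norm is submultiplicative, so $\|(I+B)^{-1}\|_*\le2$. Since
$|l|^s\le|m|^s(1+|l-m|)^s$, the matrix $(I+B)^{-1}$ is bounded on $\ell^2$ with weight $|m|^s$ for
every $s\ge0$. By \eqref{eq:schur}, $v=\sum_mS_m((I+B)^{-1}d)^{(m)}$ has the required properties.
\end{proof}

\begin{lemma}\label{state}
Let $\Po y=G\in\Hs(\X)$ with initial state $(y_0,y_1)\in\Z$, and suppose that $y(T)=y'(T)=0$.
Then $y\in\Hs(D(L))$ and
$\norm y_{\Hs(D(L))}\le C(\norm G_{\Hs}+\norm{(y_0,y_1)}_\Z)$.
\end{lemma}

\begin{proof}
Let $\mu_j\ge M_0$. The right-hand side of \eqref{eq:laplace} vanishes at $\lambda_{\pm j}$, so
partial fractions give
$$
\mu_jE_j\widehat y(\lambda)=\sum_{n=\pm j}\frac{\mu_j}{\lambda_n-\lambda_{-n}}\,
\frac{E_n\widehat G(\lambda)-E_n\widehat G(\lambda_n)}{\lambda-\lambda_n}.
$$
The first factor has modulus at most $1$. The second has norm at most
$$
\|E_n\widehat G(\lambda)\|+\frac{4g_n}{1+|\im(\lambda-\lambda_n)|}.
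$$
This is immediate for $|\lambda-\lambda_n|\ge1$, and follows from the maximum principle
otherwise. We square, sum over $n$, take the supremum on horizontal lines and integrate. By Lemma
\ref{sample}(b), the result is at most $C\norm G_\Hs^2$.

For each of the finitely many other modes,
$$
\|E_j\widehat y(\lambda)\|\le C\|\widehat G(\lambda)\|
+C(1+|\lambda|)^{-1}\big(\norm G_{L^2}+\norm{(y_0,y_1)}_\Z\big).
$$
For large $|\lambda|$ this follows from \eqref{eq:laplace}. For bounded $\lambda$ it follows from
the energy estimate, since $y$ is supported in $[0,T]$.
\end{proof}

\begin{teo}\label{linear}
Assume \eqref{eq:B} and \eqref{eq:W}, and let $T>T_0$.
\begin{enumerate}
\item[(a)] The system $\Po w=1_\omega u$ is null controllable in $\Z$ in time $T$.
\item[(b)] There is a bounded linear map
$$
\Z_1\times\W(\X)\longrightarrow\W(\U)\times\W(D(L)),\qquad(z_0,F)\longmapsto(u,w),
$$
such that $\Po w=u+F$, $(w,w')(0)=z_0$ and $w(T)=w'(T)=0$.
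\end{enumerate}
\end{teo}

\begin{proof}
Put $k=0$ and $F=0$ in case (a), and $k=1$ in case (b). Let $\Pi=\sum_{\mu_j<M}E_j$. The elements
of $\Pi\X$ are analytic in $\Omega$, so no nonzero one vanishes on $\omega$. Hence $\Pi\U=\Pi\X$,
and the projected finite-dimensional system is controllable.

With $\chi$ as in Lemma \ref{ingham} and $g\in L^2(0,T-\epsilon;\U)$, the function $\chi*g$
belongs to $\Hs^1(\U)$. Letting $\epsilon\to0$ shows that $\Hs^1(\U)$ is dense in $L^2(0,T;\U)$.
So the input map of the projected system is still onto when restricted to $\Hs^1(\U)$. Thus there
is $u^0\in\Hs^1(\U)$, bounded and linear in $(z_0,F)$, such that the force $G=u^0+F$ brings the
modes $\mu_j<M$ to rest.

For $|\xi_n|\ge M$ set
$$
d_n=-E_n\big[\widehat G(\lambda_n)+(\lambda_n+2b(|\xi_n|))w_0+w_1\big].
$$
By Lemma \ref{sample}(b),
$\sum|\xi_n|^{2k}\norm{d_n}^2\le C(\norm{z_0}^2_{\Z_k}+\norm F_\W^2)$. For $k=1$ we have used
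$\lambda\widehat G=G(0)+\widehat{G'}$.

We correct the high modes with a filter that annihilates the low ones, in the spirit of Haraux
\cite{Ha}. Let $q=\prod_{\mu_j<M}P_j$ and $\nu=\deg q$. Each root of $q$ is real or has modulus
less than $M$, so $|q(\lambda_n)|\ge c|\xi_n|^\nu$. Lemma \ref{moment} gives
$v\in\Hs^{\nu+k}(\U)$ with $E_n\widehat v(\lambda_n)=d_n/q(\lambda_n)$. By the criterion after
\eqref{eq:laplace}, the control
$$
u=u^0+q(\partial_t)v\in\Hs^k(\U)
$$
brings every mode to rest. This proves (a).

In case (b), $y=w'$ solves $\Po y=u'+F'$. Its initial state is
$(w_1,\,F(0)-2b(L)w_1-Aw_0)\in\Z$, and it is at rest at time $T$. Lemma \ref{state} gives the
bound for $w$.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semi}

Theorem \ref{linear}(b) returns a trajectory with the same regularity in time as the source. The
following lemma shows that products preserve this regularity.

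\begin{lemma}\label{product}
A bounded $k$-linear map $\mathcal N:V^k\to\X$ induces, pointwise in time, a bounded $k$-linear
map $\W(V)^k\to\W(\X)$.
\end{lemma}

\begin{proof}
Since $\beta$ is $\frac14$-Lipschitz and positive, $\Gamma=\partial D$ is a Lipschitz graph over
the imaginary axis and lies in $\re\zeta\le-c_0$. We orient it upwards. We claim that, for
$F\in\W(V)$ and $t>0$,
\begin{equation}\label{eq:repr}
F(t)=\frac1{2\pi i}\int_\Gamma e^{\zeta t}\,\frac{\widehat{F'}(\zeta)}{\zeta}\,d\zeta,
\qquad
\int_\Gamma\frac{\|\widehat{F'}(\zeta)\|}{|\zeta|}\,|d\zeta|\le C\norm F_\W .
\end{equation}
The bound follows from the Cauchy--Schwarz inequality. On the line $\re\zeta=1$ the first
integral equals $F(t)-F(0)$. We move this line to $\Gamma$. The horizontal segment at height
$\tau$ has length $O(|\tau|)$, so it contributes at most
$C\sup\{\|\widehat{F'}(\zeta)\|:\zeta\in D,\ \im\zeta=\tau\}$. This tends to zero along suitable
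sequences $\tau\to\pm\infty$. The residue at $0$ is $\widehat{F'}(0)=-F(0)$, which proves
\eqref{eq:repr}.

If $\zeta\in\Gamma$ and $\lambda\in D$, then \eqref{eq:sub} gives
$$
\re(\lambda-\zeta)\ge-\beta(|\lambda|)+\beta(|\zeta|)\ge-\beta(|\lambda-\zeta|).
$$
So $D-\zeta\subset D$, and therefore $\|e^{\zeta t}G\|_\Hs\le\norm G_\Hs$. Insert
\eqref{eq:repr} for $F_2,\dots,F_k$ and apply Minkowski's inequality. This gives
$$
\norm{\mathcal N(G,F_2,\dots,F_k)}_{\Hs(\X)}
\le C\norm G_{\Hs(V)}\prod_{i=2}^k\norm{F_i}_{\W(V)},
$$
and likewise with $G$ in any other position. The Leibniz rule completes the proof.
\end{proof}

\begin{prop}\label{local}
Assume \eqref{eq:B}, \eqref{eq:W} and \eqref{eq:f}, and let $T>T_0$. Every sufficiently small
$z_0\in\Z_1$ is steered to zero in \eqref{eq:wave} at time $T$ by a control with
$\norm u_{L^2}\le C\norm{z_0}_{\Z_1}$.
\end{prop}

\begin{proof}
For real $y\in\W(D(L))$, let $(u,\Phi(y))$ be the real part of the pair given by Theorem
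\ref{linear}(b) for $(z_0,-f(y))$. By Lemma \ref{product}, on the unit ball of $\W(D(L))$,
$$
\norm{\Phi(y)}\le C_1\big(\norm{z_0}_{\Z_1}+\norm y^2\big),\qquad
\norm{\Phi(y)-\Phi(\tilde y)}\le C_1(\norm y+\norm{\tilde y})\norm{y-\tilde y}.
$$
For small $z_0$, the map $\Phi$ is a contraction of the ball of radius $2C_1\norm{z_0}_{\Z_1}$.
Its fixed point solves \eqref{eq:wave} and is at rest at time $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We first use the damping to gain one derivative. Under \eqref{eq:b} we have
$b(\mu_j)\ge c\mu_j^\theta$. For large $j$ the semigroup has norm at most $Ce^{-tb(\mu_j)}$ on the
$j$-th mode. So for $0<t\le1$ it maps $\Z_s$ to $\Z_{s+\sigma}$ with norm at most
$Ct^{-\sigma/\theta}$.

For $k\le\deg f$, the product is bounded from $D(L^{1+s})^k$ to $D(L^s)$ when $s=0$. By the
Leibniz rule the same is true when $s=1$. Multilinear complex interpolation gives it for
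$0\le s\le1$.

Fix $0<\epsilon<\min\{1,T-T_0\}$ and an integer $n>1/\theta$. Let $z$ be the uncontrolled solution
from a small $z_0\in\Z$. Duhamel's formula with $\sigma=1/n$ gives, by induction on $i=0,\dots,n$,
$$
\norm{z(t)}_{\Z_{i/n}}\le C\norm{z_0}_\Z\qquad\text{for } i\epsilon/n\le t\le\epsilon .
$$
Proposition \ref{local}, applied on $[\epsilon,T]$, proves local null controllability.

For large data we combine decay with local control, as in \cite{DLZ}. Suppose that $sf(s)\ge0$,
and take $u=0$. The energy
$$
\mathcal E=\tfrac12\norm{z}_\Z^2+\int_\Omega\int_0^{w}f(s)\,ds\,dx\ \ge\ \tfrac12\norm z_\Z^2
$$
satisfies $\mathcal E'=-2(b(L)w_t,w_t)\le-c\norm{w_t}^2$. Hence the solution is global and
bounded, and $\int_0^\infty\norm{w_t}^2dt\le C\mathcal E(0)$. Moreover,
$$
\frac{d}{dt}\big[(w,w_t)+(b(L)w,w)\big]=\norm{w_t}^2-\norm{Lw}^2-(f(w),w),
$$
and the bracket is $O(\mathcal E(0))$. Thus $\int_0^\infty\norm z_\Z^2\,dt\le C\mathcal E(0)$. The
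solution therefore enters the ball of radius $\delta$ by the time
$1+C\mathcal E(0)/\delta^2$, and the local result applies from there.
\end{proof}

\section{Lack of Controllability}\label{sec:neg}

From now on $b$ is given by \eqref{eq:b}. It extends holomorphically to $|\arg\xi|<\pi$ for large
$|\xi|$. By Proposition \ref{linearize} we may take $f=0$.

We use finite propagation speed to localize functions of $L$, as in \cite{CGT}. For $\psi\in\X$,
put $\Rs_\psi(\xi)=2\xi\,1_\omega(\xi^2-A)^{-1}\psi$. For $\pm\im\xi>0$ we have
$2\xi(\xi^2-A)^{-1}=\mp2i\int_0^\infty e^{\pm i\xi s}\cos(sL)\,ds$. So for every $h>0$,
\begin{equation}\label{eq:res}
\norm{\Rs_\psi(\xi)}\le\frac2{|\im\xi|}
\Big(\sup_{|s|\le h}\norm{1_\omega\cos(sL)\psi}+e^{-h|\im\xi|}\norm\psi\Big).
\end{equation}

\subsection{The critical damping}
Fix a ball $\B\Subset\Omega\setminus\overline\omega$, and let $h=\operatorname{dist}(\B,\omega)$.
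For $\psi\in C_c^\infty(\B)$ the supremum in \eqref{eq:res} is zero, and
$\Rs_{A\psi}=\xi^2\Rs_\psi$. We consider regions
$$
\Sigma=\{\rho e^{i\phi}:\ \rho\ge R,\ -\alpha_-(\rho)\le\phi\le\alpha_+(\rho)\},
$$
where $0<\alpha_\pm<\pi$, the functions $\rho\alpha_\pm'$ are bounded, and
$\sin\alpha_\pm(\rho)\ge c/\log\rho$. The number $R$ is large and is not an eigenvalue of $L$. Let
$Q=\sum_{\mu_j>R}E_j$. By \eqref{eq:res},
\begin{equation}\label{eq:side}
\norm{\Rs_{A^n\psi}(\xi)}\le C|\xi|^{2n}e^{-h|\im\xi|}\norm\psi,
\qquad\xi\in\partial\Sigma,\quad n\ge0 .
\end{equation}

\begin{lemma}\label{contour}
Let $F$ be holomorphic near $\Sigma$, with $|F(\xi)|\le Ce^{h|\im\xi|/2}$ on $\Sigma$. Then
$$
1_\omega F(L)Q\psi=\frac1{2\pi i}\int_{\partial\Sigma}F(\xi)\Rs_\psi(\xi)\,d\xi,
\qquad\psi\in C_c^\infty(\B).
$$
\end{lemma}

\begin{proof}
Write Cauchy's formula for $\xi^{-2}F(\xi)$ on the half-strip $\Sigma\cap\{|\im\xi|\le1\}$, with
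kernel $2\xi/(\xi^2-\mu_j^2)$, and apply it to $A\psi$. This gives the identity with
$\partial\Sigma$ replaced by the boundary of the half-strip. In the rest of $\Sigma$ we have
$F\Rs_\psi=\xi^{-2}F\Rs_{A\psi}=O(|\xi|^{-2})$ by \eqref{eq:res}. So the contour can be moved to
$\partial\Sigma$.
\end{proof}

\begin{lemma}\label{root}
Suppose that \eqref{eq:PW} fails. Then there are a region $\Sigma$ as above and a root
$\lambda(\xi)$ of $\lambda^2+2b(\xi)\lambda+\xi^2$, holomorphic near $\Sigma$, such that:
\begin{enumerate}
\item[(a)] $|\lambda|\le C|\xi|$ and $\re\lambda\le C|\im\xi|$ on $\Sigma$;
\item[(b)] $\re\lambda=o(|\im\xi|)$ as $\xi\to\infty$ along $\partial\Sigma$;
\item[(c)] $\re\lambda\le-c|\lambda|/\log(e+|\lambda|)$ for real $\xi\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\theta>1/2$, take $\lambda=-b\,(1-\sqrt{1-\xi^2/b^2})$ and $\alpha_\pm=\pi/2$. This root is
negative on the positive axis, and it is $o(|\xi|)$ in the slit plane. By Cauchy's estimate its
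derivative is bounded on $\Sigma$. The three properties follow.

If $\theta=1/2$ and $p=0$, take $\lambda=-\kappa\xi$, where $\kappa^2-\eta\kappa+1=0$. Here
$\re\kappa>0$. With $\alpha_\pm=\pi/2\mp\arg\kappa$, we have $\re\lambda\le0$ on $\Sigma$, with
equality on its two sides.

If $\theta=1/2$ and $0<p\le1$, let $\ell(\xi)=b(\xi)/\xi$ and take
$\lambda=i\xi e^{i\arcsin\ell(\xi)}$. Uniformly for $|\phi|<\pi$ we have
$\ell(\rho e^{i\phi})=(1+o(1))\ell(\rho)$, and therefore
$$
\re\lambda(\rho e^{i\phi})=-(1+o(1))\,\rho\,\sin\big(\phi+(1+o(1))\ell(\rho)\big).
$$
Choose $\alpha_-=\ell(\rho)$ and $\alpha_+=\pi-\ell(\rho)$. This is allowed because $p\le1$.
Properties (b) and (c) follow from the formula. It also shows that $\re\lambda\le0$ on $\Sigma$,
unless $\phi$ is within $\ell(\rho)/2$ of an endpoint. In that case $|\im\xi|\ge c\rho\ell(\rho)$
and $\re\lambda=O(\rho\ell(\rho))$. This proves (a).
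\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Say that a function $g$ on an interval is of class $\mathcal Q$ if, on each compact subinterval,
$\|g^{(n)}\|\le C^{n+1}(n\log n)^n$ for all $n\ge2$. Since $\sum1/(n\log n)=\infty$, the
Denjoy--Carleman theorem shows that such a function is zero if it vanishes on a subinterval. We
shall use the elementary bound
\begin{equation}\label{eq:sup}
\sup_{\rho\ge0}\rho^ne^{-c\rho/\log(e+\rho)}\le C^{n+1}(n\log n)^n,\qquad n\ge2 .
\end{equation}

For $\psi\in C_c^\infty(\B)$ define
$$
\varphi(t)=e^{t\lambda(L)}Q\psi\quad(t\ge0),\qquad
k_\psi(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{t\lambda(\xi)}\Rs_\psi(\xi)\,d\xi\quad(t\in\R).
$$
By Lemma \ref{root}(c) and \eqref{eq:sup}, $\varphi$ is of class $\mathcal Q$ on $(0,\infty)$. By
Lemma \ref{root}(b) and \eqref{eq:side}, the integrand of $k_\psi$ is
$O(e^{-c|\xi|/\log|\xi|})$, locally uniformly for $t$ of either sign. So $k_\psi$ is of class
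$\mathcal Q$ on all of $\R$, and
\begin{equation}\label{eq:smooth}
\sup_{|t|\le T}\norm{k_{A^n\psi}(t)}\le C_n\norm\psi,\qquad n\ge0 .
\end{equation}
Lemmas \ref{root}(a) and \ref{contour} give $k_\psi(t)=1_\omega\varphi(t)$ for small $t\ge0$. By
quasi-analyticity this holds for all $t\ge0$.

Suppose that $u$ steers $(0,w_1)$ to zero in time $T$. By \eqref{eq:laplace},
$E_jw_1=-E_j\widehat u(\lambda(\mu_j))$ for $\mu_j>R$. Hence, for $s\ge T$,
\begin{equation}\label{eq:dual}
(w_1,\varphi(s))=-\int_0^T(u(t),\varphi(s-t))\,dt=-\int_0^T(u(t),k_\psi(s-t))\,dt .
\end{equation}
The first and last expressions are of class $\mathcal Q$ for $s>0$, so they agree for all $s>0$.
Let $s\to0$, replace $\psi$ by $A^n\psi$, and use \eqref{eq:smooth}. We obtain
$$
|(Qw_1,A^n\psi)|\le C_n\norm u_{L^2}\norm\psi,\qquad\psi\in C_c^\infty(\B),\quad n\ge0 .
$$
By interior elliptic regularity $Qw_1$ is smooth in $\B$, and hence so is $w_1$. Thus a state
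$(0,w_1)$ with $w_1$ not smooth in $\B$ cannot be steered to zero.
\end{proof}

\subsection{The geometric condition}
The damping makes high frequencies decay faster than any power. We therefore need Gaussian beams
with exponentially small errors. The construction below is classical (Ralston \cite{Ra},
Sj\"ostrand \cite{Sj}; see Lebeau \cite{Le} for the corresponding obstruction for undamped waves).

\begin{lemma}\label{beam}
Let $x(s)$, $|s|\le h$, be a regular ray of unit speed that avoids $\overline\omega$, with
$x(0),x(\pm h)\in\Omega$. For large $m$ there is $\psi_m\in C_c^\infty(\Omega)$ such that
$$
\norm{\psi_m}=1,\qquad\|(A-m^2)\psi_m\|\le Cm^{3/2},\qquad
\sup_{|s|\le h}\norm{1_\omega\cos(sL)\psi_m}\le Ce^{-cm}.
$$
\end{lemma}

\begin{proof}
We work near each straight leg of the curve $(s,x(s))$, starting at $s=0$ and proceeding in both
directions.

\emph{Phases.} Solve $\phi_s=-(\nabla\phi\cdot\nabla\phi)^{1/2}$ by holomorphic characteristics,
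with
$$
\phi(0,x)=x'(0)\cdot(x-x(0))+\tfrac i2(x-x(0))\cdot(x-x(0)).
$$
Suppose that the spatial Hessian $H$ at a point of a leg has $\im H>0$. Let $P$ be the projection
orthogonal to the direction of the leg. After a time $s$, the characteristic map has Jacobian
$J=I+sPH$. For $v\ne0$ we have $\im(\overline{Jv}\cdot Hv)=\im(\bar v\cdot Hv)>0$. So $J$ is
invertible, and the new Hessian $HJ^{-1}$ has positive imaginary part. Thus $\phi$ is holomorphic
near any compact part of the line carrying the leg. On this line $\phi=0$ and $d\phi$ is real, so
$\im\phi$ is bounded below by a multiple of the squared distance to the line.

At a reflection, give the new phase the same values on $\R\times\partial\Omega$ and the opposite
normal derivative. By transversality and analyticity, this is a noncharacteristic holomorphic
Cauchy problem. On $\R\times\partial\Omega$, the function $\im\phi$ has a nondegenerate minimum at
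the reflection point. This hypersurface is transversal to the outgoing leg, so $\im H>0$ again.

\emph{Amplitudes.} Let $\Box=\partial_s^2-\Delta$ and $a_{-1}=0$, and solve
$$
i\,(2\phi_s\partial_s-2\nabla\phi\cdot\nabla+\Box\phi)\,a_k=-\Box a_{k-1}.
$$
The data are $a_k=\delta_{k0}$ at $s=0$. At a reflection they are the negatives of the incoming
amplitudes on $\R\times\partial\Omega$. We claim that $|a_k|\le C^{k+1}k!$ on a fixed complex
neighborhood of each leg.

Straighten the vector field and use an integrating factor. The equations become
$\partial_\sigma a_k=\mathcal Da_{k-1}$, where $\mathcal D$ is a second order operator with
holomorphic coefficients. The data are on $\sigma=0$, and the leg lies in
$\{y=0,\ -\sigma_0\le\sigma\le\sigma_0\}$. For small $\rho>0$ put
$$
d(\sigma,y)=\rho-|y|-|\im\sigma|-\frac{\rho\,|\re\sigma|}{2\sigma_0},\qquad
[a]_k=\sup_{d>0}d^{\,k}|a| .
$$
Cauchy's estimate on discs of radius $c\,d/(k+1)$ gives $[\partial a]_{k+1}\le C(k+1)[a]_k$.
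Integration along the segment from $0$ to $\sigma$ gives
$[\int_0^\sigma a]_k\le Ck^{-1}[a]_{k+1}$ for $k\ge1$. Hence
$$
[a_k]_k\le\sup_{\sigma=0,\ |y|<\rho}|a_k|+Ck\,[a_{k-1}]_{k-1}.
$$
The claim follows by induction on $k$, leg after leg.

\emph{Summation.} Add up the functions $e^{im\phi}\sum_{k\le\epsilon m}m^{-k}a_k$ of the different
legs, each multiplied by a cutoff that equals $1$ near its leg and has support close to it. For
small $\epsilon$, the sum $v$ satisfies $\Box v=O(e^{-cm})$ in $[-h,h]\times\Omega$. Its boundary
values are $O(e^{-cm})$ in $C^2$, and it vanishes on $\omega$. By the energy estimate, the exact
Dirichlet solution with the same Cauchy data at $s=0$ is $O(e^{-cm})$ in $L^2(\omega)$ for
$|s|\le h$. The same is true of its even part in $s$, which is $\cos(sL)v(0)$. Finally, $v(0)$ is
a truncated Gaussian with norm of order $m^{-N/4}$, and a direct computation gives
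$\|(A-m^2)v(0)\|\le Cm^{3/2}\norm{v(0)}$. Take $\psi_m=v(0)/\norm{v(0)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Suppose that a regular ray longer than $T$ avoids $\overline\omega$. After shortening it slightly,
Lemma \ref{beam} applies with some $h>T/2$. The root $\Lambda$ of Section \ref{sec:lin} extends
from the positive axis to large $\xi$ with $\re\xi>0$, and $\Lambda(\xi)=i\xi+o(|\xi|)$ there.

Let $\varphi(t)=e^{t\Lambda(L)}\varphi(0)$ be a finite sum of high modes. The first equality in
\eqref{eq:dual} holds for $\varphi$ at $s=T$, by the same proof. So null controllability implies
\begin{equation}\label{eq:obs}
\norm{\varphi(T)}\le C\sup_{0\le t\le T}\norm{1_\omega\varphi(t)} .
\end{equation}
By Weyl's law there are $m_-\in[m/2,m/2+1]$ and $m_+\in[3m/2,3m/2+1]$ at distance at least
$cm^{-N}$ from the spectrum of $L$. Take
$$
\varphi(t)=\sum_{m_-<\mu_j<m_+}F_t(\mu_j)E_j\psi_m,\qquad
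F_t(\xi)=\exp\Big(\big(t-\tfrac T2\big)\Lambda(\xi)-\frac{(\xi-m)^2}m\Big).
$$
We have $\norm{(L-m)\psi_m}\le C\sqrt m$. So a fixed part of the norm of $\psi_m$ is carried by
$|\mu_j-m|\le2C\sqrt m$, and $\norm{\varphi(T)}\ge e^{-o(m)}$.

On the other hand, $1_\omega\varphi(t)=\frac1{2\pi i}\oint F_t\Rs_{\psi_m}d\xi$, where the contour
bounds the rectangle $m_-\le\re\xi\le m_+$, $|\im\xi|\le\delta m$. Let $\delta$ be small. On the
horizontal sides, \eqref{eq:res} bounds the integrand by
$\exp\big((T\delta/2+\delta^2-h\delta+o(1))m\big)$. On the vertical sides it is bounded by
$Cm^N\exp\big((T\delta/2+\delta^2-\frac14+o(1))m\big)$. Since $h>T/2$, both bounds are
$O(e^{-cm})$. This contradicts \eqref{eq:obs}.
\end{proof}

\subsection{The delay}
The effect of the control is smooth away from $\omega$, while the history can place a singularity
there at any prescribed time.

\begin{proof}[Proof of Theorem \ref{delay}]
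Let $\B$ and $h$ be as in the first subsection, and take $\Sigma$ with $\alpha_\pm=\pi/2$. By the
method of steps, the solution of \eqref{eq:delay} with zero history satisfies
$$
w^u(T)=\sum_{0\le k\le T/r}a^k\int_0^{T-kr}K_k(T-kr-t,L)\,u(t)\,dt .
$$
Here $K_k(t,\xi)$ is the sum of the residues of
$e^{\lambda t}(\lambda^2+2b(\xi)\lambda+\xi^2)^{-k-1}$. On $\Sigma$ the two poles are
$\pm i\xi+o(|\xi|)$ and have bounded derivatives. On the real axis their real part is $-b(\xi)$.
Hence, for $0\le t\le T$,
$$
|K_k(t,\xi)|\le Ce^{Ct|\im\xi|}\quad(\xi\in\Sigma),\qquad
|K_k(t,\mu)|\le Ce^{-tb(\mu)}\quad(\mu\ge R).
$$
For small $t$ we use the first bound, Lemma \ref{contour} and \eqref{eq:side}. For the other $t$
we use the second bound. In both cases
$$
\norm{1_\omega K_k(t,L)QA^n\psi}\le C_n\norm\psi,\qquad\psi\in C_c^\infty(\B),\quad n\ge0 .
$$
Thus $|(Qw^u(T),A^n\psi)|\le C_n\norm u_{L^2}\norm\psi$. So $w^u(T)$ is smooth in $\B$ for every
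control $u$.

Now choose a real $g\in C_c^\infty((T-r/2,T+r/2))$ with $g(T)=1$. Choose a real
$\psi\in C_c^{2n}(\B)$ that is not smooth, where $n>T/r+4$. Define
$$
y(t)=\sum_{k\ge0}a^{-k}\,\big[\Po^k(g\psi)\big](t+kr),\qquad-r\le t\le T .
$$
Only the terms with $k\le T/r+2$ can be nonzero, so $y\in C^2([-r,T];D(A))$. Shifting the index
gives $\Po y(t)=a\,y(t-r)$ for $0\le t\le T$. Moreover $y(T)=\psi$. With the history
$(y,y')|_{[-r,0]}$, the solution of \eqref{eq:delay} satisfies $w(T)=\psi+w^u(T)$. This function
is not smooth in $\B$, so it is not zero.
\end{proof}

\section{Final Remarks}

Parts (i) and (iii) of Theorem \ref{main} determine the minimal time whenever the optimal time in
\eqref{eq:W} is the supremum of the lengths of the regular rays that avoid $\overline\omega$. For
example, let $\Omega$ be a ball and let $\omega$ be the complement of a smaller closed concentric
ball of diameter $d$. For every damping \eqref{eq:b} that satisfies \eqref{eq:PW}, the infimum of
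the times of local null controllability is $d$.

The proof of (ii) uses only one characteristic root. With $\lambda(\xi)=-\xi$, it shows that the
half-heat equation $y_t+Ly=1_\omega u$ is not null controllable from a non-dense open subset of
any smooth bounded domain. This is the behaviour that Koenig \cite{Ko} expected beyond the circle.

Several questions are not settled here. We proved that \eqref{eq:PW} is sufficient in the concave
class \eqref{eq:B}, but that it is necessary only within the family \eqref{eq:b}. Lemma
\ref{product} does not apply to nonlinearities that are merely Lipschitz. Finally, we do not know
whether large data can be controlled in a time independent of their size.

\end{document}
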